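# Minimax Length of Selective Confidence Sets for Time-Varying Moderated Effects in Finite-State Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for effect moderators chosen by the lasso can be kept bounded by adding Gaussian noise of variance $\tau$ during selection. With $n$ participants, their length is then at most of order $(n\tau)^{-1/2}$. In a micro-randomized trial the treatment probabilities are known, and one may hope that this knowledge can replace the noise. We determine how far it can.

We consider trials with a fixed horizon, finitely many possible records with probabilities bounded below, a constant treatment probability and outcome plug-in, and one candidate moderator per time–context pair. Suppose the lasso discards $q'$ candidates at $d$ decision points, at least one of them earlier than the target. Under a nondegeneracy condition on the score values, the minimax expected length of a set with coverage conditional on the selected model has order
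$$\min\{(n\tau)^{-1/2},\ n^{-1/(2k^d)}\},$$
uniformly in $0\le\tau\le1$. Here $k\ge2$ counts the alternations between the score values of the two arms. For finite $k$, a union of $k^{q'}$ intervals attains this rate. At level $1-\alpha$, the best order with fewer than $(1-\alpha)k^{q'}$ intervals is only $\min\{(n\tau)^{-1/2},1\}$.

## 1 Introduction

A micro-randomized trial (MRT) randomizes each participant at many decision points, in order to learn when and in which contexts a treatment works (Boruvka et al., 2018). Bakshi, Dempsey and Panigrahi (2024) select a set $\widehat E$ of effect moderators by a lasso with added Gaussian noise. For each selected effect they seek a set $\widehat C$ satisfying
$$\mathbb P\big[\beta^{E\cdot j}\in\widehat C\ \big|\ \widehat E=E\big]\ge1-\alpha. \tag{1}$$
Their intervals have length $O((n\tau)^{-1/2})$ when the noise has variance $\tau\le1$. They are shown to cover asymptotically when $\sqrt n$ times the effects is $o(n^{1/6})$.

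Noise makes the lasso miss true moderators, so a small $\tau$ is desirable. This raises the question of whether the factor $\tau^{-1/2}$ can be improved.

There is a specific reason to think that it can. Given selection, the data resemble a sample from an exponential tilt of the true law. The tilt usually changes the treatment probabilities, and in an MRT their true values are known. An analyst could therefore measure the tilt from the observed treatment imbalance and undo it.

We find the order of what this, or any other method, can achieve in the finite-state model of Section 2, under Assumptions 1 and 2. Consider binary outcomes centered at $1/2$ and a treatment probability different from $1/2$. Suppose that the lasso discards $q'$ candidates, at least one at each of the $T$ decision points, and that the target is not at the first decision point. Theorem 4.5 then gives the following minimax lengths, for fixed $T$ and uniformly in $\tau\in[0,1]$.

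- Among all confidence sets, the order is $\min\{(n\tau)^{-1/2},\,n^{-1/2^{T+1}}\}$. The second exponent halves with each additional decision point, because a treatment can change later moderators.
- A union of $2^{q'}$ intervals attains this order.
- Among unions of fewer than $(1-\alpha)2^{q'}$ intervals, the order is $\min\{(n\tau)^{-1/2},1\}$. Without noise, the worst-case length of such sets does not shrink at all.

Thus the order obtained by Bakshi et al. can be improved in this setting, but only when $\tau\ll n^{-1+2^{-T}}$, and only by sets with exponentially many pieces. Theorem 4.6 shows that, for binary outcomes and $\tau\gg n^{-1/3}$, it cannot be improved even within their range of effect sizes.

Conditional inference after selection was developed by Fithian et al. (2014) and Lee et al. (2016), and applied to effect modification by Zhao et al. (2022). Randomized versions were studied by Tian and Taylor (2018), Panigrahi (2023), Panigrahi et al. (2024) and Perry et al. (2026).

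The closest results on length concern Gaussian models. Kivaranovic and Leeb (2021) show that the polyhedral interval typically has infinite expected length, and Kivaranovic and Leeb (2024) give a tight bound for its randomized version. Hoff and Tokdar (2025) show that every set with exactly nominal selective coverage for a winning normal mean has infinite expected width. These models have no treatment assignments from which the selection bias could be learned. Efficiency in MRTs without selection is studied by Cheng et al. (2026). Table 1 summarizes the comparison.

| | Model | Result on length | Sets covered |
|---|---|---|---|
| Kivaranovic and Leeb (2024) | Gaussian | tight bound in $\tau$ | one construction |
| Hoff and Tokdar (2025) | Gaussian, no noise | infinite expectation | all with exact coverage |
| Bakshi et al. (2024) | semiparametric, small effects | bounded intervals | one construction |
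| This paper | finite-state MRT | minimax order in $(n,\tau)$ | all satisfying (1) |

*Table 1: Comparison with existing work.*

The proofs adapt several classical ideas. Conditioning as exponential tilting follows Ney (1983) and Csiszár (1984), and the passage from tests to expected length follows Pratt (1961). Rates $n^{-1/(2k)}$ are familiar from models with singular information (Rotnitzky et al., 2000). Chains of equations $x_{i+1}=x_i^k$ are the standard source of large Łojasiewicz exponents (see Kollár, 1999). We show that treatment feedback produces such a chain after selection, and that no trial in our model is harder.

## 2 Preliminaries

**Notations and framework.** We observe $n$ i.i.d. records $O=(M_t,A_t,Y_t)_{t\le T}$, where $T\ge2$ is fixed. The context $M_t$ lies in a finite set $\mathcal M$ with $|\mathcal M|\ge2$, and $A_t\in\{0,1\}$ is the treatment. When $A_t=a$, the outcome $Y_t$ lies in a finite set $\mathcal Y_a$. Let $\mathcal O$ be the set of all such records, and let $H_t$ denote everything observed before $A_t$.

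A law $P$ on $\mathcal O$ *follows the protocol* if $P(A_t=1\mid H_t)=\pi$ for every $t$, where $\pi\in(0,1)$ is known. Our model is
$$\mathcal F_\epsilon=\{P:\ P\text{ follows the protocol and }\min_{o\in\mathcal O}P(o)\ge\epsilon\}.$$
Contexts and outcomes may depend on the past in any other way. We view laws as Euclidean vectors, write $Pg$ for the mean of $g$ under $P$, and write $\widehat P_n$ for the empirical law.

### 2.1 Excursion effects and scores

There is one candidate moderator for each *cell* $\ell=(t,m)$, namely the indicator of time $t$ and context $m$. Hence there are $p=T|\mathcal M|$ candidates.

We use weighted and centered least squares with reference probability $\pi$ and a fixed constant outcome plug-in $\mu$. The plug-in need not be correct, but each $\mathcal Y_a$ must have points on both sides of it. Define the scores
$$R_t=(A_t-\pi)(Y_t-\mu),\qquad S_{(t,m)}=\mathbf 1\{M_t=m\}R_t,$$
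and put
$$\beta_{(t,m)}(P)=\frac{\mathbb E_P[R_t\mid M_t=m]}{\pi(1-\pi)}.$$
If $P$ follows the protocol, this equals
$$\mathbb E_P\big[\mathbb E_P(Y_t\mid H_t,A_t=1)-\mathbb E_P(Y_t\mid H_t,A_t=0)\ \big|\ M_t=m\big].$$
Under the usual causal assumptions, this is the moderated excursion effect.

In arm $a$, the score $R_t$ takes values in $\mathcal R_a=(a-\pi)(\mathcal Y_a-\mu)$. If $\mathcal R_0$ and $\mathcal R_1$ are disjoint, list their union in increasing order and let $k$ be the number of times the arm changes. Both sets contain positive and negative numbers, so $k\ge2$. If $\mathcal R_0=\mathcal R_1$, put $k=\infty$.

**Assumption 1.** Either $\mathcal R_0=\mathcal R_1$, or the two sets are disjoint and no polynomial of degree less than $k$ equals $r$ at every $r\in\mathcal R_1$ and vanishes on $\mathcal R_0$.

Counting zeros shows that the polynomial condition holds whenever $k\le\max_a|\mathcal Y_a|$. In particular, it always holds when $k=2$.

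## 3 The two-step method and its minimax length

### 3.1 Selection via randomized lasso

Fix $\lambda>0$. Let $\xi\sim\mathcal N(0,\tau I_p)$ be independent of the data, where $\tau\in[0,1]$ may depend on $n$. The randomized lasso of Bakshi et al. minimizes
$$\frac1{2\sqrt n}\sum_{i=1}^n\sum_{t=1}^T\big(Y_{i,t}-\mu-(A_{i,t}-\pi)b_{(t,M_{i,t})}\big)^2+\lambda\|b\|_1-\xi^\top b .$$
This objective separates over cells, so
$$\widehat E=\{\ell:|Z_\ell|>\lambda\},\qquad Z=n^{-1/2}\sum_{i=1}^nS(O_i)+\xi .$$
We use the same rule if a cell has no observations. The case $\tau=0$ is the ordinary lasso.

Fix a set $E$, with complement $E'$ and $q'=|E'|$. Let $t_1<\dots<t_d$ be the times of the cells in $E'$, and let $\mathcal D_i$ be the set of discarded cells at time $t_i$. Write $\mathbb P_P^*$ for the law of $(O_1,\dots,O_n,\xi)$ given $\widehat E=E$, and $\mathbb E_P^*$ for its expectation.

### 3.2 Post-selection target and minimax length

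Fix $j=(t_*,m_*)\in E$. The population Gram matrix is diagonal, so the post-selection target $\beta^{E\cdot j}$ equals $\beta_j(P)$.

**Assumption 2.** Some candidate earlier than the target is discarded: $d\ge1$ and $t_1<t_*$.

A confidence set may depend measurably on the data and on $\xi$. Its length $|\widehat C|$ is its Lebesgue measure. Define
$$\mathcal L_n(\tau)=\inf_{\widehat C}\ \sup_{P\in\mathcal F_\epsilon}\mathbb E_P^*|\widehat C|,$$
where $\widehat C$ ranges over sets satisfying (1) for every $P\in\mathcal F_\epsilon$. Define $\mathcal L_n(\tau;N)$ in the same way, with $\widehat C$ restricted to unions of at most $N$ intervals.

Throughout, positive constants $c,C,B,n_0$ may depend on the design $(T,\mathcal M,\mathcal Y_0,\mathcal Y_1,\pi,\mu)$ and on $\lambda,\epsilon,\alpha$. They do not depend on $n$, $\tau$ or $P$. The notation $\asymp$ means equality up to such constants.

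**Remark 1.** The interval of Bakshi et al. has length $O((n\tau)^{-1/2})$. Supplement A derives this from the bound of Kivaranovic and Leeb (2024).

## 4 Limits of selective inference for excursion effects

### 4.1 Main steps toward the minimax rate

The argument has three steps. All proofs are in the Supplement.

1. In **Step 1**, we show that selection acts as an exponential tilt, up to errors of the usual sampling order.
2. In **Step 2**, we construct a confidence set by retaining the tilts compatible with the protocol.
3. In **Step 3**, we construct trials with different effects whose data are nearly indistinguishable after selection.

#### 4.1.1 Step 1: The conditional law

For $\theta\in\mathbb R^p$, let $P_\theta$ be the law proportional to $e^{\theta^\top S(o)}P(o)$. Let $\theta(P)$ minimize
$$\log Pe^{\theta^\top S}+\frac\tau2\|\theta\|^2+\frac{\lambda}{\sqrt n}\|\theta\|_1\qquad\text{subject to }\theta_E=0. \tag{2}$$
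Put $v_\ell(P)=\min\{\sqrt n,\,1/|\theta_\ell(P)|\}$.

**Proposition 4.1.** *Let $P$ be any law on $\mathcal O$ with $\min_oP(o)\ge\epsilon$, not necessarily following the protocol. Put $\theta=\theta(P)$ and $Q=P_\theta$. Then $\|\theta\|\le B$ and*
$$|QS_\ell+\tau\theta_\ell|\le\lambda/\sqrt n\qquad(\ell\in E'). \tag{3}$$
*For $n\ge n_0$, the event $\{\widehat E=E\}$ has positive probability, and*
$$\mathbb E_P^*\|\widehat P_n-Q\|^2\le C/n,\qquad \mathbb E_P^*\|\xi-\sqrt n\,\tau\theta\|^2\le C\tau, \tag{4}$$
$$\operatorname{Var}_P^*\Big(\sum_{i=1}^nS_\ell(O_i)\Big)\le C\{v_\ell(P)^2+n\tau\}\quad\text{for every }\ell. \tag{5}$$

Bound (5) says that, when the tilt is large and the noise is small, selection nearly fixes the total score of a discarded cell. Laws that differ by a tilt in that score are then hard to distinguish.

**Corollary 4.2.** *Let $P$ and $P'$ give mass at least $\epsilon$ to every record, and suppose that $\log(P'/P)=x^\top S+g+\mathrm{const}$. Let $P^{(s)}\propto P^{1-s}(P')^s$ and $\bar v_\ell=\sup_{0\le s\le1}v_\ell(P^{(s)})$. For $n\ge n_0$,*
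$$\operatorname{TV}(\mathbb P_P^*,\mathbb P_{P'}^*)^2\le C\Big\{\sum_\ell x_\ell^2(\bar v_\ell^2+n\tau)+n\|g\|_\infty^2\Big\}.$$

#### 4.1.2 Step 2: Undoing the tilt

Let $\Gamma^2=2C/\alpha$, with $C$ as in (4). Call a pair $(P,\theta)$ *feasible* if $P\in\mathcal F_\epsilon$, $\theta_E=0$, $\|\theta\|\le B$, and
$$\|\widehat P_n-P_\theta\|\le\Gamma/\sqrt n,\qquad\|\xi-\sqrt n\,\tau\theta\|\le\Gamma\sqrt\tau. \tag{6}$$
The values $\beta_j(P)$ of the feasible pairs form a compact, possibly empty, set. Let $\widehat C_N$ be its convex hull with its $N-1$ longest gaps removed, or all its gaps if there are fewer. Ties are broken from the left. This is a shortest union of at most $N$ intervals containing those values.

**Proposition 4.3.** *For $n\ge n_0$, every $E$, every $j\in E$ and every $N\ge1$, the set $\widehat C_N$ satisfies (1) for all $P\in\mathcal F_\epsilon$. For every data set,*
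$$|\widehat C_N|\le C\min\{(n\tau)^{-1/2},1\}.$$
*If $\mathcal R_0$ and $\mathcal R_1$ are disjoint and $N\ge k^{q'}$, then also $|\widehat C_N|\le Cn^{-1/(2k^d)}$.*

#### 4.1.3 Step 3: Trials that look alike after selection

**Proposition 4.4.** *Under Assumptions 1 and 2, there is a full-support law $P^0$ following the protocol with the following properties.*

*(i) If $\ell\in E'$, $\theta_E=0$ and $\theta_\ell=0$, then $P_\theta^0S_\ell\ne0$.*

*(ii) For $u$ near zero, there is an analytic curve of laws $\widetilde P^u$ following the protocol, with $\widetilde P^0=P^0$ and $\frac{d}{du}\beta_j(\widetilde P^u)\big|_{u=0}>0$, such that*
$$\log(\widetilde P^u/P^0)=x(u)^\top S+g_u+\mathrm{const}.$$
*Here $x(u)_E=0$, $\|x(u)\|\le C|u|$ and $\|g_u\|_\infty\le C|u|^{k^d}$. If $k=\infty$, then $g_u=0$.*

*(iii) If $k<\infty$, then for every small $u>0$ there are $k^{q'}$ laws following the protocol, within distance $Cu$ of $P^0$, whose values of $\beta_j$ are at least $cu$ apart. Any two of them differ by an exact tilt $x$ with $x_E=0$ and $\|x\|\le Cu$.*

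The mechanism behind (ii) is a sequence of cancellations. A tilt of size $u$ at time $t_1$ changes the treatment probability by order $u^k$. Because that treatment affects the context at time $t_2$, a tilt of size $u^k$ at $t_2$ can cancel the change. This creates a discrepancy of order $u^{k^2}$ at $t_2$, which is canceled in turn. Only a discrepancy of order $u^{k^d}$ at time $t_d$ remains.

### 4.2 Minimax length, uniformly in the noise level

We interpret $(n\tau)^{-1/2}$ as $\infty$ when $\tau=0$, and $n^{-1/(2k^d)}$ as $1$ when $k=\infty$.

**Theorem 4.5.** *Suppose that Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$. There is $\epsilon_0>0$, depending only on the design, such that the following statements hold for each $\epsilon\in(0,\epsilon_0]$, uniformly in $n\ge n_0$ and $\tau\in[0,1]$.*

*(a) Among all confidence sets,*
$$\mathcal L_n(\tau)\asymp\min\{(n\tau)^{-1/2},\ n^{-1/(2k^d)}\}.$$
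*This order is attained by $\widehat C_{k^{q'}}$ if $k<\infty$, and by $\widehat C_1$ if $k=\infty$.*

*(b) If $1\le N<(1-\alpha)k^{q'}$, then*
$$\mathcal L_n(\tau;N)\asymp\min\{(n\tau)^{-1/2},\ 1\}.$$
*This order is attained by $\widehat C_1$.*

The upper bounds hold for every data set. The theorem therefore also gives the order of the smallest possible deterministic bound on length. In particular, a bound of order $n^{-1/2}$ is possible if and only if $\tau$ stays bounded away from zero. When $\alpha<1/2$, part (b) includes ordinary intervals.

The least favorable laws in Theorem 4.5 have nonvanishing effects in discarded cells, so they make $\{\widehat E=E\}$ exponentially rare. The next result shows that the factor $\tau^{-1/2}$ is already necessary when all effects are small.

**Theorem 4.6.** *Let $\mathcal Y_0=\mathcal Y_1=\{0,1\}$, $\mu=1/2$ and $\pi,\alpha\in(0,1)$. Suppose that Assumption 2 holds, that $\epsilon$ is sufficiently small, and that $n\ge n_0$ and $n^{-1/2}\le\tau\le1$. If $\widehat C$ satisfies (1) on*
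$$\mathcal F_{\epsilon,n}=\{P\in\mathcal F_\epsilon:\ \max_\ell|\beta_\ell(P)|\le(n\tau)^{-1/2}\},$$
*then $\sup_{P\in\mathcal F_{\epsilon,n}}\mathbb E_P^*|\widehat C|\ge c(n\tau)^{-1/2}$.*

In this class, $\sqrt n$ times each effect is at most $\tau^{-1/2}$, which is $o(n^{1/6})$ when $\tau\gg n^{-1/3}$. The lower bounds in both theorems also apply to procedures with only uniform asymptotic coverage, by increasing $\alpha$ slightly.

## 5 Examples

**Binary outcomes.** With $\mu=1/2$, we have $\mathcal R_1=\{\pm(1-\pi)/2\}$ and $\mathcal R_0=\{\pm\pi/2\}$. Thus $k=2$ for $\pi\ne1/2$, and $k=\infty$ for $\pi=1/2$. With equal allocation, no set improves on the order $\min\{(n\tau)^{-1/2},1\}$.

**An exact threshold in the number of intervals.** Take binary outcomes with $\mu=1/2$, $\pi=1/4$, two contexts, $\alpha=0.1$ and no added noise. Suppose that one context is discarded at each time and that $t_*\ge2$.

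- For $T=2$, three intervals cannot have vanishing worst-case length. Four attain the optimal order $n^{-1/8}$.
- For $T=3$, seven intervals cannot have vanishing worst-case length. Eight attain the optimal order $n^{-1/16}$.

**Unrestricted bounded outcomes.** Suppose that all outcome distributions on an interval around $\mu$ are allowed. For small $b>0$, this model contains the submodel with $\mathcal Y_1=\{\mu\pm b\pi\}$ and $\mathcal Y_0=\{\mu\pm b(1-\pi)\}$, for which $k=\infty$. Under Assumption 2, the lower bound $c\min\{(n\tau)^{-1/2},1\}$ then holds for every $\pi$ and every valid set.

## 6 Discussion

A known protocol carries information about selection bias. In the worst case, however, that information is weak and has many competing explanations. Feedback passes uncertainty backward through the decision points, with a $k$th root taken at each one. This gives a reason for adding noise, as Bakshi et al. do, that does not depend on their choice of pivot.

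The results concern orders of magnitude with the design held fixed. We have not tracked the dependence of the constants on $T$, and $\widehat C_N$ is not offered as a practical algorithm. We also assume that no separate sample, such as a fold used to fit the outcome model, is available for inference. Matching upper bounds for correlated features remain open, as does the range $(1-\alpha)k^{q'}\le N<k^{q'}$.

---

# Supplementary Material

## A Length of the randomized interval

Let $z$ be the standard normal $(1-\alpha/2)$-quantile. Let $X\sim\mathcal N(b,s^2)$ and $U\sim\mathcal N(0,v)$ be independent. Theorem 1 of Kivaranovic and Leeb (2024) bounds the length of the equal-tailed interval for $b$, given that $X+U$ lies in a fixed interval, by $2zs(1+s^2/v)^{1/2}$.

In the notation of Bakshi et al., their pivot is the distribution function of a density proportional to
$$e^{-(x-\sqrt n\beta)^2/(2\sigma^2)}\int_{I_-}^{I_+}e^{-\|Lt+P_1x+c_0\|^2/(2\tau)}\,dt.$$
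Here $c_0$ collects the terms held fixed by conditioning, and $\sigma$ and $P_1$ do not involve $\tau$.

Split $P_1=P_1^\parallel+P_1^\perp$ along and orthogonally to $L$. Their choice of $L$ ensures that $P_1^\parallel\ne0$. Completing squares gives the model above with
$$s^{-2}=\sigma^{-2}+\|P_1^\perp\|^2/\tau,\qquad v=\tau/\|P_1^\parallel\|^2,\qquad b=s^2\sqrt n\beta/\sigma^2+\mathrm{const}.$$
The interval for $\beta$ therefore has length at most $2zn^{-1/2}(\sigma^2+\sigma^4\|P_1\|^2/\tau)^{1/2}$.

## B Proofs of results in Step 1

Given $\theta$, choose at each time a context maximizing $|\theta_{(t,m)}|$ and a score of the same sign as that coordinate. This shows that
$$\max_o\theta^\top S(o)\ge c\|\theta\|. \tag{7}$$
Applying (7) also to $-\theta$ shows that the values of $S$ affinely span $\mathbb R^p$.

**Lemma B.1.** *Let $O_i$ be i.i.d. from $Q$, where $\min_oQ(o)\ge c_0>0$, and put $\Sigma_n=\sum_{i\le n}(S(O_i)-QS)$. The following bounds hold uniformly over such $Q$.*

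*(a) For every set $J$ of coordinates and every unit cube $D\subset\mathbb R^J$, we have $\mathbb P(\Sigma_{n,J}\in D)\le Cn^{-|J|/2}$.*

*(b) There is $L_0$, depending only on $S$, with the following property. For each $b>0$ and all large $n$, every open cube $D\subset[-b\sqrt n,b\sqrt n]^p$ of side $L_0$ satisfies $\mathbb P(\Sigma_n\in D)\ge c_bn^{-p/2}$.*

*Proof.* (a) Choose $|J|+1$ records whose values of $S_J$ are affinely independent. Condition on which participants have one of these records, and on the records of everyone else.

If there are $n'$ such participants, their counts are multinomial. By Stirling's formula, each count vector has probability at most $C(1+n')^{-|J|/2}$. By affine independence, only boundedly many count vectors put $\Sigma_{n,J}$ in $D$. Now average over $n'$, which is binomial with success probability at least $c_0$.

(b) Choose records $o_0,\dots,o_p$ with affinely independent scores. Fix the counts of the other $|\mathcal O|-p-1$ records within $\sqrt n$ of their means. There are at least $n^{(|\mathcal O|-p-1)/2}$ ways to do so.

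For each choice, unique real values of the remaining counts give total $n$ and put $\Sigma_n$ at the center of $D$. These values are within $C_b\sqrt n$ of their means. Round the counts of $o_1,\dots,o_p$ and adjust that of $o_0$ to keep the total. This moves $\Sigma_n$ by an amount bounded in terms of $S$ alone, so $\Sigma_n$ remains in $D$ for a suitable $L_0$.

By Stirling's formula, each resulting count vector has probability at least $c_bn^{-(|\mathcal O|-1)/2}$. Summing proves (b). ∎

**Proof of Proposition 4.1.** The objective (2) is strictly convex and vanishes at zero. By (7), it is at least $\log\epsilon+c\|\theta\|$. It thus has a unique minimizer, with $\|\theta\|\le B$, and consequently $\min_oQ(o)\ge c$.

Put $y=QS+\tau\theta$. For $\ell\in E'$, the optimality conditions give $|y_\ell|\le\lambda/\sqrt n$, with $y_\ell=-\lambda\operatorname{sign}(\theta_\ell)/\sqrt n$ whenever $\theta_\ell\ne0$. This proves (3).

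*Change of measure.* Let $\mathbb Q$ make the records i.i.d. from $Q$, with an independent $\xi\sim\mathcal N(\sqrt n\tau\theta,\tau I_p)$. Its density with respect to the original joint law is proportional to $e^{\sqrt n\theta^\top Z}$. Write
$$W=\sqrt nZ-ny=\Sigma_n+\zeta,\qquad\zeta=\sqrt n(\xi-\sqrt n\tau\theta).$$
Under $\mathbb Q$, we have $\zeta\sim\mathcal N(0,n\tau I_p)$.

On $\{\widehat E=E\}$, the optimality conditions imply that $\theta_\ell W_\ell\ge0$ for all $\ell$. Therefore
$$\frac{d\mathbb P_P^*}{d\mathbb Q}=\frac{w}{\mathbb E_{\mathbb Q}w},\qquad w=\mathbf 1\{\widehat E=E\}\exp\Big(-\sum_\ell|\theta_\ell W_\ell|\Big).$$
Put $v_\ell=v_\ell(P)$ and $\Pi=\prod_\ell(v_\ell/\sqrt n)$.

*The denominator.* The selection event restricts each $W_\ell$ separately. For $\ell\in E'$, it allows an interval of length $2\lambda\sqrt n$ containing zero. For $\ell\in E$, it allows the complement of an interval of that length.

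For large $n$, each allowed set thus contains an open interval of length $\max\{L_0,\lambda v_\ell\}$ inside $[-2\lambda\sqrt n,2\lambda\sqrt n]$. For $\ell\in E'$, we may take this interval to have zero as an endpoint.

On the product of these intervals, $w\ge c$, since $\theta_E=0$, $|\theta_\ell|\le B$ and $|\theta_\ell|v_\ell\le1$. The product contains at least $c\prod_\ell v_\ell$ disjoint open cubes of side $L_0$. Also $\mathbb Q(\|\zeta\|_\infty\le\sqrt n)\ge c$, because $\tau\le1$. Applying Lemma B.1(b) conditionally on such a $\zeta$ gives
$$\mathbb E_{\mathbb Q}w\ge c\Pi. \tag{8}$$
In particular, the selection event has positive probability.

*The numerators.* Let $J=\{\ell:|\theta_\ell|>n^{-1/2}\}$ and
$$\bar w(x)=\exp\Big(-\frac12\sum_{\ell\in J}|\theta_\ell x_\ell|\Big).$$
Then $w\le\bar w(W)$. Summing Lemma B.1(a) over a grid of unit cubes gives, for $\lfloor n/2\rfloor\le n'\le n$,
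$$\sup_x\mathbb E_{\mathbb Q}\bar w(\Sigma_{n'}+x)\le Cn^{-|J|/2}\prod_{\ell\in J}(1+|\theta_\ell|^{-1})\le C\Pi. \tag{9}$$

Let $F\ge0$ be a function of $\zeta$ and one half of the sample. Integrate over the other half using (9), and divide by (8). This yields
$$\mathbb E_P^*F\le C\,\mathbb E_{\mathbb Q}F.$$
Apply this to $\|\zeta\|^2$, and to the squared norm of the centered count vector of each half. Both bounds in (4) follow.

For $\ell\notin J$, we have $v_\ell^2=n$, so (5) follows from the first bound in (4). For $\ell\in J$, we have $\theta_\ell^2W_\ell^2w\le C\bar w(W)$. Hence (8) and (9) give $\mathbb E_P^*W_\ell^2\le Cv_\ell^2$. Since $\Sigma_{n,\ell}=W_\ell-\zeta_\ell$ and $\mathbb E_P^*\zeta_\ell^2\le Cn\tau$, this proves (5). ∎

**Proof of Corollary 4.2.** By Hölder's inequality, the normalizing constant of $P^{(s)}$ is at most one. Thus $\min_oP^{(s)}(o)\ge\epsilon$.

The laws $\mathbb P^*_{P^{(s)}}$ form an exponential family in $s$ with statistic $U=\sum_i\{x^\top S(O_i)+g(O_i)\}$. Consequently,
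$$\operatorname{KL}(\mathbb P_P^*\,\|\,\mathbb P_{P'}^*)=\int_0^1(1-s)\operatorname{Var}^*_{P^{(s)}}(U)\,ds.$$
The variance of the score terms is bounded by (5). By (4), the variance of $\sum_ig(O_i)$ is at most $Cn\|g\|_\infty^2$. Pinsker's inequality completes the proof. ∎

## C Proofs of results in Step 2

We use Descartes' rule for exponential sums (see Jameson, 2006). For distinct real exponents and nonzero coefficients, the number of real zeros of $\sum_ra_re^{-rx}$, counted with multiplicity, is at most the number of sign changes of the coefficients in order of $r$. The divided-difference argument below is a standard route to sublevel estimates (see Carbery et al., 1999).

**Lemma C.1.** *Suppose that $\mathcal R_0$ and $\mathcal R_1$ are disjoint. Let $F(x)=\sum_{r\in\mathcal R_0\cup\mathcal R_1}a_re^{-rx}$, where $a_r$ is positive on $\mathcal R_1$ and negative on $\mathcal R_0$, and $0<c_0\le|a_r|\le C_0$. For every $\eta>0$, the set $\{x\in[-B,B]:|F(x)|\le\eta\}$ is covered by $k$ intervals of length $C\eta^{1/k}$, where $C$ is uniform over such coefficients.*

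*Proof.* For $x_0,\dots,x_k\in[-B,B]$, consider
$$D=\max_{0\le i\le k}|F[x_0,\dots,x_i]|,$$
where brackets denote divided differences and repeated points are allowed. This quantity is continuous in the points and coefficients.

If $D=0$, the Hermite interpolant of $F$ at these points vanishes. Then $F$ has $k+1$ zeros counted with multiplicity, contrary to Descartes' rule. By compactness, $D\ge c$.

Now suppose that the points lie in the sublevel set and are at least $\delta$ apart. Then $\delta\le2B$, and the formula for divided differences gives $D\le C\eta\delta^{-k}$. Hence $\delta\le C_1\eta^{1/k}$. A maximal $2C_1\eta^{1/k}$-separated subset of the sublevel set therefore has at most $k$ points. Intervals of that radius around these points cover the set. ∎

**Proof of Proposition 4.3.** By (4) and Markov's inequality, the true pair $(P,\theta(P))$ is feasible with conditional probability at least $1-\alpha$. This proves coverage.

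Fix data for which a feasible pair exists, and let $\Theta$ be the set of feasible values of $\theta$. We have $P=(P_\theta)_{-\theta}$, and the maps involved are Lipschitz on the relevant compact sets. Any two feasible pairs thus satisfy
$$|\beta_j(P)-\beta_j(P')|\le C(\|\theta-\theta'\|+n^{-1/2}). \tag{10}$$
By (6), the diameter of $\Theta$ is at most $\min\{2B,2\Gamma(n\tau)^{-1/2}\}$. This proves the first length bound.

For the second, let $Q$ be the tilted law of one feasible pair. For each $\ell=(t,m)\in E'$, fix one history $h$ at time $t$ with current context $m$. Every feasible pair satisfies
$$\mathbb E_{P_\theta}\big[\mathbf 1\{H_t=h\}(A_t-\pi)e^{-\theta^\top S}\big]=0,$$
because $P$ follows the protocol. Replacing $P_\theta$ by $Q$ changes this expectation by at most $Cn^{-1/2}$. The scores before time $t$ are constant on $\{H_t=h\}$. Dividing out their factor gives
$$\Big|\sum_ra_{\ell,r}(\theta)e^{-r\theta_\ell}\Big|\le Cn^{-1/2}, \tag{11}$$
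where
$$a_{\ell,r}(\theta)=\mathbb E_Q\Big[\mathbf 1\{H_t=h,R_t=r\}(A_t-\pi)\exp\Big(-\sum_{s>t}\theta_{(s,M_s)}R_s\Big)\Big].$$
These coefficients satisfy the conditions of Lemma C.1 uniformly. They are Lipschitz in $\theta$ and depend only on its coordinates after time $t$.

Put $\eta_{d+1}=n^{-1/2}$ and $\eta_i=\eta_{i+1}^{1/k}$. We claim that $\Theta$ splits into at most $k^{|\mathcal D_i|+\dots+|\mathcal D_d|}$ pieces, on each of which the coordinates in $\mathcal D_i\cup\dots\cup\mathcal D_d$ vary by at most $C\eta_i$.

The claim is trivial for $i=d+1$. Suppose it holds for $i+1$, and choose a point $\theta^\circ$ in one piece. On that piece, (11) holds for $\ell\in\mathcal D_i$ with coefficients $a_{\ell,r}(\theta^\circ)$ and right-hand side $C\eta_{i+1}$. Lemma C.1 confines each such $\theta_\ell$ to $k$ intervals of length $C\eta_i$. Splitting the piece accordingly proves the claim for $i$.

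Taking $i=1$ gives at most $k^{q'}$ pieces of diameter $Cn^{-1/(2k^d)}$. The second length bound now follows from (10). ∎

## D Proofs of results in Step 3

For laws $\nu_a$ on $\mathcal R_a$, write $\Delta_s=\int r^s\,d(\nu_1-\nu_0)$.

**Lemma D.1.** *Suppose that Assumption 1 holds with $k<\infty$. There are full-support laws $\nu_0,\nu_1$ with a common mean $\bar r\ne0$, such that $\Delta_1=\dots=\Delta_{k-1}=0$ and $\Delta_k\ne0$. Moreover, every sufficiently small vector $(\Delta_1,\dots,\Delta_{k-1})$ is attained by a pair of full-support laws that depends affinely on this vector and equals $(\nu_0,\nu_1)$ at zero.*

*Proof.* The ordered set $\mathcal R_0\cup\mathcal R_1$ consists of $k+1$ runs, each from a single arm. Choose points $r_0<\dots<r_k$, one from each run. The weights $1/\prod_{i'\ne i}(r_i-r_{i'})$ alternate in sign and annihilate all polynomials of degree less than $k$.

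Sum these signed measures over all choices, and change the overall sign if needed. The result annihilates the same polynomials, is positive at every point of $\mathcal R_1$, and is negative at every point of $\mathcal R_0$. Measures with these signs therefore form a nonempty open cone in the annihilator of those polynomials.

By Assumption 1, the linear functional $\sigma\mapsto\sum_{r\in\mathcal R_1}r\sigma(r)$ is not identically zero on that annihilator. Choose $\sigma$ in the cone where it is nonzero. Since $\sigma$ has total mass zero, it can be scaled to equal $\nu_1-\nu_0$. These laws have a common nonzero mean, because $k\ge2$.

A monic polynomial of degree $k$ with one root between each pair of consecutive runs has opposite signs on the two arms. Its integral against $\sigma$ is therefore nonzero, and it equals $\Delta_k$.

For the last claim, consider the linear map from pairs of zero-mass perturbations to $(\Delta_1,\dots,\Delta_{k-1})$. If it were not onto, some nonconstant polynomial of degree less than $k$ would be constant on each $\mathcal R_a$. Subtract the average of the two constants. If they are equal, the result has at least $k+1$ zeros. Otherwise it changes sign at least $k$ times. Both are impossible, so the map has a linear right inverse. ∎

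**Proof of Proposition 4.4.** For $k<\infty$, take $\nu_0,\nu_1$ from Lemma D.1. For $k=\infty$, take $\nu_0=\nu_1$ with full support and mean $\bar r\ne0$.

*The base trial.* Choose one cell $\ell_i=(t_i,m_i)$ from each $\mathcal D_i$. Let $G$ be a full-support law on $\mathcal M$ with $G(m)\ne1/|\mathcal M|$ for every $m$. Define $P^0$ by the following conditional laws given the past.

- The context $M_t$ is uniform, except that $M_{t_{i+1}}\sim G$ when $M_{t_i}=m_i$ and $A_{t_i}=1$.
- The treatment $A_t$ is Bernoulli$(\pi)$.
- The score $R_t$ has law $\nu_{A_t}$, except in the target cell $j$ when $R_{t_1}>0$. There its law is proportional to $e^r\nu_{A_t}(r)$.

Given the treatment, the score determines the outcome. The only variable influenced by an earlier outcome is the outcome in cell $j\in E$. Hence, given $(H_t,A_t)$, the score $R_t$ is independent of the later coordinates of $S_{E'}$.

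*Proof of (i).* Let $\ell=(t,m)\in E'$, $\theta_E=0$ and $\theta_\ell=0$. By the independence just noted, the score in cell $\ell$ still has conditional law $\nu_{A_t}$ under $P^0_\theta$. Thus $P^0_\theta S_\ell=\bar r\,P^0_\theta(M_t=m)\ne0$.

*First-order coefficients.* For $\ell\in\mathcal D_1$, define
$$c_\ell=\frac{\partial}{\partial x_\ell}\beta_j(P_x^0)\Big|_{x=0}=\frac{\operatorname{Cov}_{P^0}(R_{t_*},S_\ell\mid M_{t_*}=m_*)}{\pi(1-\pi)}.$$
If $G$ were uniform, this would be a positive multiple of $\operatorname{Cov}(\mathbf 1\{R_{t_1}>0\},R_{t_1})>0$. Fix $G$ close enough to uniform that all these coefficients are positive.

For $\ell=(t_i,m)\in\mathcal D_i$ with $i\ge2$, put $c_\ell=\bar r\{G(m)-1/|\mathcal M|\}\ne0$. For $y\in\mathbb R^{E'}$, define
$$z_i(y)=\sum_{\ell\in\mathcal D_i}c_\ell y_\ell,\qquad z_{d+1}(y)=0.$$

Tilting any law by $x$ changes the log odds of treatment at $H_t$ by
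$$\log\mathbb E[e^{x^\top S}\mid H_t,A_t=1]-\log\mathbb E[e^{x^\top S}\mid H_t,A_t=0]. \tag{12}$$
If $k=\infty$, tilt $P^0$ by $u$ in coordinate $\ell_1$ alone. Then (12) vanishes at every history, because $\nu_0=\nu_1$. This proves (ii) in that case. From now on, $k<\infty$.

*The protocol equations.* Put $\kappa=\Delta_k/k!\ne0$ and $\delta_i=u^{k^{i-1}}$. For each $\ell\in E'$, fix a polynomial
$$\phi_\ell(y)=\kappa y^k+\sum_{s=1}^{k-1}b_{\ell s}y^s,$$
to be chosen below. Define $P^u$ by modifying the pair $(\nu_0,\nu_1)$ in each cell $\ell\in\mathcal D_i$, as in Lemma D.1, so that $\Delta_s=s!\,b_{\ell s}\delta_i^{k-s}$ for $1\le s<k$. Call the modified pair $(\nu_{0,\ell},\nu_{1,\ell})$.

Now tilt $P^u$ by $x=x(u,y)$, where $x_E=0$ and $x_\ell=\delta_iy_\ell$ for $\ell\in\mathcal D_i$. All expansions below are locally uniform in $y$.

The later coordinates of $S_{E'}$ depend on the current treatment only in the cells $\ell_1,\dots,\ell_{d-1}$. Therefore (12) is zero in every selected cell. In a cell $\ell\in\mathcal D_i$, it equals
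$$\Phi_\ell(u,y)=\log\frac{\int e^{x_\ell r}\,d\nu_{1,\ell}}{\int e^{x_\ell r}\,d\nu_{0,\ell}}+\mathbf 1\{\ell=\ell_i\}\chi_i,$$
whatever the rest of the history. Here $\chi_d=0$, and for $i<d$,
$$\chi_i=\log\frac{\sum_mG(m)V_i(m)}{|\mathcal M|^{-1}\sum_mV_i(m)},\qquad V_i(m)=\mathbb E_{P^u}\Big[\exp\Big(\sum_{t\ge t_{i+1}}x_{(t,M_t)}R_t\Big)\ \Big|\ M_{t_{i+1}}=m\Big].$$

By the choice of moment differences, the first term of $\Phi_\ell$ is $\delta_i^k\{\phi_\ell(y_\ell)+O(u)\}$. The modified means are $\bar r+O(u)$, and the tilts after time $t_{i+1}$ are $O(\delta_{i+1}^k)$. Hence
$$V_i(m)=1+\bar r\,x_{(t_{i+1},m)}+O(u\delta_{i+1}),$$
which gives $\chi_i=\delta_{i+1}\{z_{i+1}(y)+O(u)\}$. Since $\delta_{i+1}=\delta_i^k=u^{k^i}$, we obtain
$$u^{-k^i}\Phi_\ell(u,y)=\phi_\ell(y_\ell)+\mathbf 1\{\ell=\ell_i\}z_{i+1}(y)+O(u),\qquad\ell\in\mathcal D_i. \tag{13}$$
The function $\Phi_\ell$ is analytic, so the left-hand side extends analytically to $u=0$. Similarly,
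$$\beta_j(P^u_{x(u,y)})=\beta_j(P^u)+u\,z_1(y)+O(u^2). \tag{14}$$

*Proof of (ii).* Take $\phi_\ell(y)=\kappa y^k$ for all $\ell$, so that $P^u=P^0$. Set $y_\ell=0$ outside $\{\ell_1,\dots,\ell_d\}$. Then $\Phi_\ell=0$ exactly in those other cells.

Set $y_{\ell_1}=1$. At $u=0$, the equations (13) for $\ell_1,\dots,\ell_{d-1}$ become
$$\kappa y_{\ell_i}^k+c_{\ell_{i+1}}y_{\ell_{i+1}}=0,\qquad i<d.$$
They determine $y_{\ell_2},\dots,y_{\ell_d}$ successively. Their Jacobian in these variables is triangular, with nonzero diagonal entries $c_{\ell_{i+1}}$. The implicit function theorem gives an analytic $y(u)$ such that $\Phi_{\ell_i}(u,y(u))=0$ for all $i<d$.

Put $x(u)=x(u,y(u))$. The law $P^0_{x(u)}$ follows the protocol except in cell $\ell_d$, where its log odds are off by $O(u^{k^d})$. Reset the treatment probability there to $\pi$, keep all other conditional laws, and call the result $\widetilde P^u$.

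This changes the log probability of each record by $O(u^{k^d})$. By (14), the derivative of $\beta_j(\widetilde P^u)$ at zero is $c_{\ell_1}>0$. This proves (ii).

*Proof of (iii).* Take $\phi_\ell(y)=\kappa\prod_{s=0}^{k-1}(y-sh_\ell)$, with spacings $h_\ell>0$ to be chosen. Consider the limiting system
$$\phi_\ell(y_\ell)+\mathbf 1\{\ell=\ell_i\}z_{i+1}(y)=0,\qquad\ell\in\mathcal D_i,\quad i\le d. \tag{15}$$
We choose the spacings backward in $i$, so that the equations at levels $i,\dots,d$ have $k^{|\mathcal D_i|+\dots+|\mathcal D_d|}$ real solutions with distinct values of $z_i$.

Suppose this has been done at level $i+1$, starting from the single value $z_{d+1}=0$. For large $h_{\ell_i}$, the equation $\phi_{\ell_i}(y)=-z_{i+1}$ has $k$ simple real roots for each of the finitely many values of $z_{i+1}$. Roots belonging to different values are distinct.

Each other coordinate in $\mathcal D_i$ has the simple roots $0,h_\ell,\dots,(k-1)h_\ell$. Choose these spacings one at a time, making $|c_\ell|h_\ell$ larger than the range of the partial sums of $z_i$ formed so far. All resulting values of $z_i$ are then distinct. This completes the induction.

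The system (15) thus has $k^{q'}$ solutions with distinct values of $z_1$. At each of them, the Jacobian is triangular with diagonal entries $\phi_\ell'(y_\ell)\ne0$. By (13) and the implicit function theorem, each extends to an exact solution $y(u)$ of all the equations $\Phi_\ell=0$.

The corresponding laws $P^u_{x(u,y(u))}$ follow the protocol. They are tilts of size $O(u)$ of the same law $P^u=P^0+O(u)$. By (14), their targets are at least $cu$ apart for small $u>0$. ∎

## E Proofs of the main results

**Proof of Theorem 4.5.** The upper bounds follow from Proposition 4.3.

For the lower bounds, take $P^0$ from Proposition 4.4 and let $\epsilon\le\frac12\min_oP^0(o)$. There are finitely many pairs $(E,j)$, so one $\epsilon_0$ serves for all of them.

Let $P$ be near $P^0$, and put $\theta=\theta(P)$. By (3), Proposition 4.4(i) and compactness of $\{\|\theta\|\le B\}$, every $\ell\in E'$ satisfies
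$$\lambda/\sqrt n\ge|P_\theta S_\ell+\tau\theta_\ell|\ge c-C|\theta_\ell|-C\|P-P^0\|.$$
Thus $v_\ell(P)\le C$ for $\ell\in E'$, throughout a fixed neighborhood of $P^0$ and for $n\ge n_0$. If $P$ and $P'$ lie in a smaller fixed neighborhood, all their geometric interpolants lie in the first one. When $x_E=0$, Corollary 4.2 therefore gives
$$\operatorname{TV}(\mathbb P_P^*,\mathbb P_{P'}^*)^2\le C\{\|x\|^2(1+n\tau)+n\|g\|_\infty^2\}. \tag{16}$$

(a) Put $\rho_n=\min\{(n\tau)^{-1/2},n^{-1/(2k^d)}\}\le1$, and let $\gamma>0$ be a small constant. For $0\le u\le\gamma\rho_n$, Proposition 4.4(ii) and (16) give
$$\operatorname{TV}(\mathbb P^*_{P^0},\mathbb P^*_{\widetilde P^u})\le C\gamma\le(1-\alpha)/2.$$
Write $b(u)=\beta_j(\widetilde P^u)$. For small $\gamma$, we have $\widetilde P^u\in\mathcal F_\epsilon$ and $b'(u)\ge c$ on this range. Every valid set thus satisfies $\mathbb P^*_{P^0}(b(u)\in\widehat C)\ge(1-\alpha)/2$. By Fubini's theorem,
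$$\mathbb E^*_{P^0}|\widehat C|\ge\int_0^{\gamma\rho_n}\mathbb P^*_{P^0}\big(b(u)\in\widehat C\big)\,b'(u)\,du\ge c\rho_n. \tag{17}$$

(b) For $k=\infty$, the claim follows from (a). Otherwise, apply Proposition 4.4(iii) with $u=\gamma\min\{(n\tau)^{-1/2},1\}$. For small $\gamma$, the resulting $k^{q'}$ laws belong to $\mathcal F_\epsilon$. By (16), their conditional laws are within total variation distance $C\gamma$ of each other.

Let $P$ be one of these laws, and let $K$ count how many of their targets lie in $\widehat C$. Then
$$\mathbb E_P^*K\ge(1-\alpha-C\gamma)k^{q'}.$$
Since $N<(1-\alpha)k^{q'}$, a small enough $\gamma$ gives $\mathbb E_P^*K\ge N+c$. A union of at most $N$ intervals containing $K$ points at mutual distance at least $cu$ has length at least $(K-N)cu$. Taking expectations proves (b). ∎

**Proof of Theorem 4.6.** Fix $\ell=(t_1,m_1)\in E'$, and let $\nu_a$ be uniform on $\{\pm(a-\pi)/2\}$. Define a law $P^u$ following the protocol, with independent uniform contexts, as follows.

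- In cell $\ell$, the score has law proportional to $e^{ur}\nu_{A_{t_1}}(r)$.
- In cell $j$, the outcome has success probability $\frac12+\frac14(A_{t_*}-\pi)\operatorname{sign}(S_\ell)$, where $\operatorname{sign}(0)=0$.
- All other outcomes are fair coins.

Put $D=|A_1-\pi|/2$. Direct calculation gives
$$\beta_\ell(P^u)=\frac{\mathbb E[D\tanh(uD)]}{\pi(1-\pi)},\qquad\beta_j(P^u)=\frac{\mathbb E\tanh(uD)}{4|\mathcal M|},$$
and all other effects vanish. Both displayed effects lie in $[0,u/4]$ for $u\ge0$.

Let $u_n=(n\tau)^{-1/2}\le n^{-1/4}$, and take $u\in[u_n,(1+\gamma)u_n]$ with $0<\gamma\le1$. For small $\epsilon$, these laws belong to $\mathcal F_{\epsilon,n}$. Also $\frac d{du}\beta_j(P^u)\ge c$ on this range.

The normalizing constant in cell $\ell$ is $\cosh(u(A_{t_1}-\pi)/2)$. Hence
$$\log(P^u/P^{u_n})=(u-u_n)S_\ell+g,\qquad\|g\|_\infty\le C\gamma u_n^2.$$

Let $P$ be a geometric interpolant of these two laws, and put $\theta=\theta(P)$. Under $P_\theta$, the score in cell $\ell$ and arm $a$ has law proportional to $e^{(u'+\theta_\ell)r}\nu_a(r)$, for some $u'\in[u_n,2u_n]$. Here we use that this score influences only cell $j$, which is not tilted.

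It follows that $P_\theta S_\ell=c'(u'+\theta_\ell)$, where $c'$ lies between two positive constants. By (3),
$$u_n\le C(|\theta_\ell|+n^{-1/2})\le C/v_\ell(P).$$
Corollary 4.2 now yields
$$\operatorname{TV}(\mathbb P^*_{P^{u_n}},\mathbb P^*_{P^u})^2\le C\gamma^2\{u_n^2(u_n^{-2}+n\tau)+nu_n^4\}\le C\gamma^2.$$
Choose $\gamma$ so that this distance is at most $(1-\alpha)/2$. Integrating over $u\in[u_n,(1+\gamma)u_n]$ as in (17) gives $\mathbb E^*_{P^{u_n}}|\widehat C|\ge cu_n$. ∎
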